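\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Certifying Grade Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The grade prediction algorithm of Meier, Xu, Atan and van der Schaar selects the neighborhood of past students with the smallest sample variance and predicts once a Chebyshev-type confidence reaches a threshold $1-\alpha$. The known bound on its error holds at a fixed time, needs a gap between unknown variances, and assumes that the student is statistically typical of the best neighborhood. We remove all three requirements. If the students are exchangeable and every neighborhood has at least $n_0$ members, the returned prediction misses its tolerance with probability at most $\Gamma\theta/((1-\sqrt\theta)(1-3\sqrt\theta))$, where $\theta=\alpha+1/(n_0+1)<1/9$ and $\Gamma$ is the sum of the Besicovitch constants of the feature spaces. The bound allows any number of neighborhoods and any rule for choosing among them. For distances given by norms, we determine the worst-case error probability up to a factor $1+o(1)$ as $\alpha\to0$ and $n_0\to\infty$, which shows that $\Gamma$ is optimal. This constant is exponential in the number $K$ of assessments for the original distance and equals $K-1$ for a dyadic distance. Under the original assumptions we also improve every term of the original bound.
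\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} early forecast of a final grade is useful only if the instructor knows how often such forecasts fail. Meier, Xu, Atan and van der Schaar \cite{meier} proposed an algorithm that attaches a confidence to each forecast. After every assessment it examines $M$ neighborhoods of past students with similar scores. It selects the one in which the residual, that is, the part of the overall score not yet graded, has the smallest sample variance. If this variance is small enough, it predicts with the mean of that neighborhood. The theorem of \cite{meier} states that the prediction $\hat z_k$ of the overall score $z$ of a given student at time $k$ satisfies
\begin{equation}
P[|z-\hat z_k|\ge\eps]\le \frac{4\sigma_*^2}{\eps^2}+2e^{-n_0\eps^2/2}+2Me^{-(n_0-1)\Delta^2/8}.
\label{eq:old}
\end{equation}
Here $n_0$ is the size of the smallest neighborhood, $\sigma_*$ is the smallest of the $M$ true standard deviations of the residual, and $\Delta$ is its distance from the second smallest.

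Three obstacles separate \eqref{eq:old} from a guarantee for the algorithm. First, similar radii tend to give similar variances, and the last term exceeds one whenever $\Delta\le n_0^{-1/2}$. Second, the bound concerns a fixed time and involves unknown quantities, while the algorithm chooses its prediction time from the data. Third, step (g) of the proof in \cite{meier} treats the student's own residual as a draw from the residual distribution of the neighborhood with the smallest true variance. We call this the \emph{matching assumption}. It does not follow from independent sampling, and \eqref{eq:old} can fail without it (Example~\ref{ex}).

This paper makes the following contributions.
\begin{enumerate}
\item We bound the error probability of the prediction that the algorithm actually returns, assuming only exchangeability (Theorem~\ref{thm:main}). The bound contains neither $\Delta$ nor $M$ nor any unknown variance.
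\item We find the worst-case error probability to first order, with its exact constant, for all distances given by norms (Theorem~\ref{thm:sharp}).
\item We show that this constant grows exponentially with the number of assessments for the distance used in \cite{meier}, and only linearly for a dyadic distance (Corollary~\ref{cor:dyadic}).
\item We give a gap-free bound for an individual student (Theorem~\ref{thm:point}). Under the matching assumption it replaces the constant $4$ in \eqref{eq:old} by $(1+n_0^{-1/2})^2$, deletes the second term and halves the third.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} sets up the model and states the upper bounds, and Section~\ref{sec:worst} treats the worst case. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

Saw, Yang and Mo \cite{saw} proved a Chebyshev inequality for a new observation in terms of the mean and variance of an exchangeable sample. Like them, and like conformal prediction \cite{vovk}, we reduce a probability to a count of outliers among $n+1$ points. Their inequality concerns one global sample. It does not apply within a neighborhood, because a student is not exchangeable with the members of a ball centered at that student.

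The distribution-free theory of nearest neighbor regression goes back to Stone \cite{stone}. Gy\"orfi, Pestov, Walk and Weiss \cite{gyorfi} give a recent treatment in metric spaces. In these works the weights depend on the features alone, whereas here the radius is chosen from the responses. Balsubramani et al.\ \cite{bals} analyze a response-dependent neighborhood size for classification. Denis, Hebiri and Zaoui \cite{denis} abstain when a nearest neighbor estimate of the variance is large, and prove consistency and rates under regularity conditions.

Calibration methods give distribution-free guarantees for early or selective prediction \cite{ringel,bai,habib}. They tune a threshold or a prediction set on held-out data and need no geometric constant. We ask a different question: how reliable is the local sample variance itself, without recalibration? We know of no earlier bound for the algorithm of \cite{meier} other than \eqref{eq:old}.

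Our geometric tools come from the study of maximal functions. Aldaz \cite{aldaz} showed that the Besicovitch constant is the best weak type $(1,1)$ constant of the centered maximal operator over all measures. Selecting balls by decreasing radius is a classical device, and it appears in his Lemma~2.6, as does the configuration of one center with several satellites on which our lower bounds build. For residuals with two values, the population analogue of our fixed-time bound is essentially a Solyanik estimate for the centered maximal operator; see Hagelstein and Parissis \cite[Sec.~5.1]{hp}. For real residuals each ball has its own mean, so covering a mispredicted student by another ball does not make that student an outlier there. The new step, Lemma~\ref{lem:select}, is a selection rule that handles this without loss in the leading constant. Table~\ref{tab} compares the settings.

\begin{table}[!t]
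\caption{Comparison With Earlier Guarantees}
\label{tab}
\centering
\begin{tabular}{l|c|c|c|c|c}
 & \cite{meier} & \cite{saw} & \cite{stone,gyorfi} & \cite{ringel,bai,habib} & Theorem~\ref{thm:main}\\ \hline
Radius chosen from the responses & Yes & No & No & Allowed & Yes\\
Matching assumption & Yes & n/a & No & No & No\\
Calibration data & No & No & No & Yes & No\\
Guarantee free of unknown quantities & No & Yes & No & Yes & Yes
\end{tabular}
\end{table}

\section{Formalism and Analysis}
\label{sec:analysis}

\subsection{Definitions and Algorithm}

A course has $K\ge2$ assessments with positive weights $w_1,\dots,w_K$ that sum to one. Students $1,\dots,n$ have completed it, and student $n+1$ is the current student. Student $i$ has real scores $a_{i,1},\dots,a_{i,K}$. The overall score, and the feature vector and residual at time $k$, are
\[
z_i=\sum_{l=1}^K w_la_{i,l},\qquad \x_{i,k}=(a_{i,1},\dots,a_{i,k}),\qquad c_{i,k}=\sum_{l>k}w_la_{i,l}.
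\]
For the current student we write $z$, $\x_k$ and $c_k$. The students are \emph{exchangeable} if the joint law of their $n+1$ score vectors is invariant under permutations. This includes independent and identically distributed (i.i.d.) students.

The feature space at time $k$ carries a measurable metric $d_k$. For $r\ge0$ the neighborhood of the current student is
\[
B_k(r)=\{i\le n: d_k(\x_{i,k},\x_k)\le r\}.
\]
Let $\hat\mu_k(r)$ and $\hat\sigma_k^2(r)$ be the sample mean and sample variance of its residuals, the latter with denominator $|B_k(r)|-1$.

Fix a tolerance $\eps>0$, a confidence threshold $q_{th}=1-\alpha$ with $\alpha\ge0$, and an integer $n_0\ge2$. At each time $k<K$ the algorithm of \cite{meier} considers candidate radii with $|B_k(r)|\ge n_0$. It picks a candidate $\hat r$ that minimizes $\hat\sigma_k^2$ and forms
\[
\hat z_k=\sum_{l\le k}w_la_{n+1,l}+\hat\mu_k(\hat r),\qquad\text{so that}\qquad z-\hat z_k=c_k-\hat\mu_k(\hat r).
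\]
If $1-\hat\sigma_k^2(\hat r)/\eps^2\ge q_{th}$, that is, if $\hat\sigma_k^2(\hat r)\le\alpha\eps^2$, it stops and returns $\hat z=\hat z_k$. Otherwise, or if there is no candidate, it waits. At time $K$ it returns $\hat z=z$.

The candidates may be fixed radii $r_1,\dots,r_M$. They may also follow the \emph{incremental rule}: $r_1$ is the smallest radius with at least $n_0$ neighbors, and $r_{m+1}$ is the smallest radius, if any, with more neighbors than $r_m$. The experiments in \cite{meier} use this rule with $n_0=3$ and the distance
\begin{equation}
d_k(\x,\x')=\frac{\sum_{l\le k}w_l|x_l-x_l'|}{\sum_{l\le k}w_l}.
\label{eq:l1}
\end{equation}

The \emph{Besicovitch constant} $\beta_k$ is the largest number of closed $d_k$-balls that have a common point while none contains the center of another. If $d_k$ comes from a norm, we take these balls in $\R^k$, and $\beta_k$ is finite. We put
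\[
\Gamma=\beta_1+\dots+\beta_{K-1}.
\]

\subsection{Problem Formulation}

We want to bound $P[|z-\hat z|\ge\eps]$ in terms of quantities that the instructor chooses.

To compare with \eqref{eq:old} we also use the \emph{fixed-radius setting}. There the students are i.i.d., the scores lie in $[0,1]$, and the time $k$ and the radii $r_1,\dots,r_M$ are fixed. Given $\x_k=\x$, let $\mu_m$ and $\sigma_m^2$ be the mean and variance of the residual of a past student conditioned to lie within distance $r_m$ of $\x$. Let $m^*$ minimize $\sigma_m$ and write $\sigma_*=\sigma_*(\x)=\sigma_{m^*}$. Neighborhood sizes are random, so we read \eqref{eq:old} as a bound on the probability of an error on the event
\[
G=\{|B_k(r_m)|\ge n_0\text{ for all }m\}.
\]

\begin{example}
\label{ex}
Let $K=2$, $w_1=w_2=1/2$ and $\eps=1/5$, and use the distance \eqref{eq:l1} with radii $1/2$ and $1$. The scores are $(0,1/2)$ with probability $1-p$, and $(1,0)$ or $(1,1)$ with probability $p/2$ each, where $0<p<1$. The two neighborhood variances are $1/16$ and $p/16$ at $\x=1$, and $0$ and $p/16$ at $\x=0$. Let $n,n_0\to\infty$ with $n_0=o(n)$, so that $P[G]\to1$.

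At $\x=1$ the larger neighborhood is eventually selected. The predicted residual tends to $1/4$, while the true one is $0$ or $1/2$. The left side of \eqref{eq:old} therefore tends to $1$, and the right side tends to $25p/4$. After averaging over $\x$, the limits are $p$ and $25p^2/4$. Taking $p$ small shows that without the matching assumption no constant in place of $4$ makes \eqref{eq:old} valid, even on average.
\end{example}

The example also shows that a high confidence gives no distribution-free guarantee conditionally on each feature vector. The probabilities in our main theorem are therefore over both the past students and the current student.

\subsection{Error Bound, Exchangeable Setting}

Call a radius $r$ \emph{misleading} at time $k$ if
\begin{equation}
|B_k(r)|\ge n_0,\qquad \hat\sigma_k^2(r)\le\alpha\eps^2,\qquad |c_k-\hat\mu_k(r)|\ge\eps.
\label{eq:mislead}
\end{equation}
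For $0<\theta<1/9$ define
\[
\psi(\theta)=\frac{\theta}{(1-\sqrt\theta)(1-3\sqrt\theta)}.
\]
Then $\psi(\theta)/\theta\to1$ as $\theta\to0$, and $\psi(\theta)\le4\theta$ for $\theta\le1/20$.

\begin{theorem}
\label{thm:main}
Suppose that the students are exchangeable and that $\theta=\alpha+1/(n_0+1)<1/9$. For every $k<K$,
\begin{equation}
P[\text{some radius is misleading at time }k]\le\beta_k\,\psi(\theta).
\label{eq:fixed}
\end{equation}
Consequently, for any choice of candidate radii, the returned prediction satisfies
\begin{equation}
P[|z-\hat z|\ge\eps]\le\Gamma\,\psi(\theta).
\label{eq:main}
\end{equation}
Moreover, if $A$ and $A'$ are measurable and $A'$ contains every point within distance $R$ of a point of $A$, then
\begin{equation}
P[\x_k\in A,\text{ some }r\le R\text{ is misleading at time }k]\le\beta_k\,\psi(\theta)\,P[\x_k\in A'].
\label{eq:local}
\end{equation}
\end{theorem}
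\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

Since \eqref{eq:fixed} covers all radii at once, the algorithm does not have to identify the best neighborhood. This is why $\Delta$ and $M$ disappear. No boundedness, moment or smoothness condition is needed, and distances may be tied. Inequality \eqref{eq:local} gives a guarantee for any group of students whose probability is not much increased by enlarging it by $R$.

Theorem~\ref{thm:main} also gives a bound in terms of the best true variance, as in \eqref{eq:old}.

\begin{corollary}
\label{cor:oracle}
In the fixed-radius setting, let $s\ge0$ and $t>0$ satisfy $(s+t)^2/\eps^2+1/(n_0+1)<1/9$. Then
\[
P[|z-\hat z_k|\ge\eps,\ \sigma_*(\x_k)\le s,\ G]\le\beta_k\,\psi\!\left(\frac{(s+t)^2}{\eps^2}+\frac1{n_0+1}\right)+e^{-(n_0-1)t^2/2}.
\]
\end{corollary}

The algorithm leaves the metric to the user, and this freedom removes the geometric factor. On $[0,1]^k$, define the \emph{dyadic distance} of two points as the infimum of the side lengths of the half-open dyadic cubes that contain both.

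\begin{corollary}
\label{cor:dyadic}
Let the scores lie in $[0,1]$ and use the dyadic distance. Then $\beta_k=1$, so under the hypotheses of Theorem~\ref{thm:main},
\[
P[|z-\hat z|\ge\eps]\le(K-1)\,\psi(\theta).
\]
Suppose also that the students are i.i.d., all radii are candidates, and $n\to\infty$ with $n_0=o(n)$. Then for almost every $\x$ with $\operatorname{Var}(c_k\mid\x_k=\x)<\alpha\eps^2$, the conditional probability of stopping by time $k$ tends to one.
\end{corollary}

\subsection{Error Bound, Pointwise Setting}

For an individual student, Example~\ref{ex} shows that a bound must account for the mismatch between the student and the neighborhood. Standard concentration inequalities suffice for this, and they need no gap.

\begin{theorem}
\label{thm:point}
In the fixed-radius setting, fix $\x$ and $\gamma>0$. Let $\cM=\{m:\sigma_m\le\sigma_*+\gamma\}$ and
\[
\rho^2=\max_{m\in\cM}\E[(c_k-\mu_m)^2\mid\x_k=\x],\qquad
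\tau^2=\frac1{n_0}\min\Big\{\sum_{m\in\cM}\sigma_m^2,\ \frac{1+\ln(2|\cM|)}2\Big\}.
\]
Then
\begin{equation}
P[|z-\hat z_k|\ge\eps,\ G\mid\x_k=\x]\le\frac{(\rho+\tau)^2}{\eps^2}+Me^{-(n_0-1)\gamma^2/8}.
\label{eq:point}
\end{equation}
Under the matching assumption, the left side is at most
\begin{equation}
\big(1+n_0^{-1/2}\big)^2\,\frac{\sigma_*^2}{\eps^2}+Me^{-(n_0-1)\Delta^2/8}.
\label{eq:match}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

The bound \eqref{eq:match} is always smaller than \eqref{eq:old}. In \eqref{eq:point}, the choice $\gamma^2=8\ln(Mn_0)/(n_0-1)$ makes the last term $1/n_0$ even if $\Delta=0$.

\section{Worst-Case Results}
\label{sec:worst}

We now show that the algorithm itself attains the constant $\Gamma$. The exact first-order behavior involves a rounding effect, because students are counted in integers. For a given $n_0$ define
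\begin{equation}
\varphi(\alpha)=\sup_{\nu\ge n_0}\frac{\lfloor\alpha\nu\rfloor+1}{\nu}
=\max\left\{\frac{i}{n_0},\ \alpha\Big(1+\frac1i\Big)\right\},\qquad i=\lfloor\alpha n_0\rfloor+1,
\label{eq:phi}
\end{equation}
where $\nu$ ranges over real numbers. The two expressions agree by Lemma~\ref{lem:phi}, and $\max\{\alpha,1/n_0\}\le\varphi(\alpha)\le\alpha+1/n_0$.

\begin{theorem}
\label{thm:sharp}
Fix $K$, the weights, distances $d_k$ given by norms, and $0<\eps<w_K/2$. Let the algorithm use the incremental rule with any $M\ge2$, and let all scores lie in $[0,1]$.
\begin{enumerate}
\item[(a)] Let $W(\alpha,n_0)$ be the supremum of $P[|z-\hat z|\ge\eps]$ over all $n$ and all exchangeable laws. As $\alpha\to0$ and $n_0\to\infty$, at arbitrary relative rates,
\[
W(\alpha,n_0)=(1+o(1))\,\Gamma\,\varphi(\alpha).
\]
The lower bound is realized with arbitrarily large $n$.
\item[(b)] For every $\alpha\in(0,1)$ and $n_0\ge2$, with the supremum taken over the common law of i.i.d.\ students,
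\[
\sup\ \liminf_{n\to\infty}P[|z-\hat z|\ge\eps]\ge\frac{\Gamma\alpha}{1+(\Gamma-1)\alpha}.
\]
\item[(c)] For the distance \eqref{eq:l1}, $\beta_k\ge\max\{2k,2^{\lfloor k/8\rfloor}\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

By (a), neither the constants $\beta_k$ nor the summation over time in \eqref{eq:main} can be improved. By (b), this remains true for i.i.d.\ students with unlimited past data.

As an illustration, the course studied in \cite{meier} has $K=10$ and $w_K=0.4$, so (c) gives $\Gamma\ge90$. Take $q_{th}=0.95$ and $\eps<0.2$. By (b), there is an i.i.d.\ population on which the algorithm misses its tolerance with probability above $0.82$ for all large $n$. This is a worst-case statement and says nothing about the data analyzed in \cite{meier}.

A better predicted value cannot remove the factor $\Gamma$. In the construction for (b), each mispredicted student has two equally likely overall scores that are more than $2\eps$ apart, and nothing observed before time $K$ distinguishes them. Any method that stops no later than the algorithm therefore has at least half of the error probability in (b). An improvement has to change the stopping times, as the dyadic distance does.

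\section{Conclusion}
\label{sec:conclusion}

Exchangeability alone turns the confidence of the minimum-variance algorithm into a bound on the error of its output. For distances given by norms, the worst-case error probability is $\Gamma\varphi(\alpha)$ to first order. Theorem~\ref{thm:main} is informative only when $1-q_{th}$ and $1/n_0$ are small compared with $1/\Gamma$, and in particular it does not cover $n_0=3$. The lower bounds show that both terms are real sources of error. When a guarantee is required, the results favor larger neighborhoods and a distance whose balls are nested or disjoint. We have not determined the exact constant for i.i.d.\ students when $\alpha n_0$ stays bounded.

\appendix

We first collect three known results and prove three lemmas.

\begin{fact}[Hoeffding \cite{hoeffding}]
\label{f:hoeff}
If $\hat\mu$ is the mean of $N$ i.i.d.\ variables in $[0,1]$ with expectation $\mu$, then $P[|\hat\mu-\mu|\ge t]\le2e^{-2Nt^2}$ for $t>0$.
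\end{fact}

\begin{fact}[Maurer and Pontil {\cite[Thm.~10]{mp}}]
\label{f:mp}
Let $\hat\sigma^2$ be the sample variance of $N\ge2$ i.i.d.\ variables in $[0,1]$ with variance $\sigma^2$. For $t>0$, each of $P[\hat\sigma>\sigma+t]$ and $P[\hat\sigma<\sigma-t]$ is at most $e^{-(N-1)t^2/2}$.
\end{fact}

\begin{fact}[Aldaz {\cite[Thm.~3.2]{aldaz}}]
\label{f:aldaz}
The Besicovitch constant of a norm on $\R^k$ equals the largest number of unit vectors whose pairwise distances all exceed $1$.
\end{fact}

\begin{lemma}
\label{lem:select}
Let $\x_1,\dots,\x_{n+1}$ be points of a metric space with Besicovitch constant $\beta$, let $c_1,\dots,c_{n+1}$ be real numbers, and let $0<\delta<\eps/3$. Let $T$ be a set of indices. Suppose that each $i\in T$ has a radius $r_i\ge0$ and a number $b_i$ with $|c_i-b_i|\ge\eps$. Put $B_i=\{j\ne i:d(\x_i,\x_j)\le r_i\}$ and
\[
I_i=\{j\in B_i:|c_j-b_i|\le\delta\},\qquad O_i=\{j\in B_i:|c_j-b_i|\ge\eps-2\delta\}.
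\]
Then there is $S\subseteq T$ such that $|T|\le\sum_{s\in S}(1+|O_s|)$ and every index lies in at most $\beta$ of the sets $I_s$, $s\in S$.
\end{lemma}
\begin{IEEEproof}
Scan $T$ in order of nonincreasing radius. Add $i$ to $S$ unless $i\in O_s$ for some $s$ already in $S$. Then $T\subseteq S\cup\bigcup_{s\in S}O_s$, which gives the first claim.

Suppose that $j\in I_s\cap I_t$, where $s$ entered $S$ before $t$. Both $b_s$ and $b_t$ are within $\delta$ of $c_j$, so
\[
|c_t-b_s|\ge|c_t-b_t|-|b_t-b_s|\ge\eps-2\delta.
\]
Since $t$ entered $S$, it is not in $O_s$. Hence $t\notin B_s$, which means $d(\x_s,\x_t)>r_s\ge r_t$. Thus the balls with centers $\x_s$ and radii $r_s$, for those $s\in S$ with $j\in I_s$, all contain $\x_j$, and none contains the center of another. There are at most $\beta$ of them.
\end{IEEEproof}

The lemma does not bound the overlap of the selected balls. It counts a point only in those balls whose prediction is close to its own value, and this is all that the proofs need.

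\begin{lemma}
\label{lem:phi}
The two expressions in \eqref{eq:phi} agree, and the supremum is attained at some $\nu$ with $\lfloor\alpha\nu\rfloor+1\le\alpha n_0+2$. For $\lambda\ge1$ we have $\varphi(\alpha)\le\varphi(\lambda\alpha)\le\lambda\varphi(\alpha)$.
\end{lemma}
\begin{IEEEproof}
The case $\alpha=0$ is immediate. For $\alpha>0$, the ratio $(\lfloor\alpha\nu\rfloor+1)/\nu$ decreases between its jumps. The jumps beyond $n_0$ are at $\nu=i'/\alpha$ for integers $i'\ge i$, where the ratio equals $\alpha(1+1/i')$. The maximum is therefore at $\nu=n_0$ or $\nu=i/\alpha$. Monotonicity in $\alpha$ is clear, and the last inequality follows by substituting $\nu'=\lambda\nu\ge n_0$.
\end{IEEEproof}

\begin{lemma}
\label{lem:layout}
For $k<K$ let $\|\cdot\|_k$ be a norm on $\R^k$, and let $\pi_k$ be the projection onto the first $k$ coordinates. There is a set $Y\subset\R^{K-1}$ of $\Gamma$ points, divided into groups $Y_1,\dots,Y_{K-1}$, such that
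\[
\|\pi_k\y'-\pi_k\y\|_k>\|\pi_k\y\|_k>0\qquad\text{for all }\y\in Y_k,\ \y'\in Y\setminus\{\y\}.
\]
\end{lemma}
\begin{IEEEproof}
By Fact~\ref{f:aldaz}, there are $\beta_k$ unit vectors $\mathbf u\in\R^k$ with pairwise distances above $1$. These inequalities are strict, so after a small perturbation on the unit sphere all first coordinates are nonzero. For a large number $L$, let $Y_k$ consist of the points whose first $k$ coordinates are $L^k\mathbf u$ and whose $l$th coordinate is $L^{l+1}$ for $k<l<K$.

Let $\y\in Y_k$, so that $\|\pi_k\y\|_k=L^k$. If $\y'\in Y_k$, the claim follows from the choice of the unit vectors. If $\y'$ is in an earlier group, its $k$th coordinate is $L^{k+1}$. If it is in a later group, its first coordinate has absolute value at least a positive constant times $L^{k+1}$. In both cases, equivalence of norms gives $\|\pi_k\y'\|_k>2L^k$ for large $L$, and the triangle inequality gives the claim.
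\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and a realization of all scores, and drop $k$ from the notation. Let $T$ be the set of students $i\le n+1$ who have a misleading radius when $i$ is treated as the current student and the other $n$ as past students. Each student has finitely many distinct neighborhoods, so this is a measurable condition. By exchangeability, the left side of \eqref{eq:fixed} equals $\E|T|/(n+1)$.

For each $i\in T$ choose a misleading radius $r_i$, and let $b_i$ be the mean residual over $B_i$. Apply Lemma~\ref{lem:select} with $\delta=\eps\sqrt\theta$. Put
\[
D=(\eps-2\delta)^2-\delta^2=(\eps-\delta)(\eps-3\delta)>0,
\]
so that $\delta^2/D=\psi(\theta)$. Fix $s\in S$ and let $N=|B_s|\ge n_0$. The sets $I_s$ and $O_s$ are disjoint, and every other member of $B_s$ deviates from $b_s$ by more than $\delta$. By \eqref{eq:mislead},
\begin{equation}
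N\alpha\eps^2\ge\sum_{j\in B_s}(c_j-b_s)^2\ge(\eps-2\delta)^2|O_s|+\delta^2(N-|I_s|-|O_s|)=D|O_s|+\delta^2(N-|I_s|).
\label{eq:budget}
\end{equation}
It follows that
\[
D(1+|O_s|)\overset{(a)}{\le}\delta^2|I_s|+\eps^2+N\alpha\eps^2-(N+1)\delta^2\overset{(b)}{\le}\delta^2|I_s|,
\]
where $(a)$ uses \eqref{eq:budget} and $D\le\eps^2-\delta^2$, and $(b)$ uses $(N+1)\theta\ge N\alpha+1$. Lemma~\ref{lem:select} now gives
\begin{equation}
|T|\le\sum_{s\in S}(1+|O_s|)\le\psi(\theta)\sum_{s\in S}|I_s|\le\psi(\theta)\,\beta_k\,(n+1).
\label{eq:count}
\end{equation}
This proves \eqref{eq:fixed}.

If $|z-\hat z|\ge\eps$, then the algorithm stopped at some time $k<K$, and the radius it selected at that time was misleading. A union bound over $k$ gives \eqref{eq:main}.

For \eqref{eq:local}, let $T$ contain only the students with feature vector in $A$ who have a misleading radius at most $R$, and choose such radii. Every member of every $I_s$ then has its feature vector in $A'$. The factor $n+1$ in \eqref{eq:count} can therefore be replaced by the number of students with feature vector in $A'$. That number has expectation $(n+1)P[\x_k\in A']$.
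\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:oracle}]
Given $\x_k$ and $|B_k(r_{m^*})|$, the residuals in this neighborhood are i.i.d.\ in $[0,1]$ with variance $\sigma_*^2$. By Fact~\ref{f:mp}, the event $G\cap\{\hat\sigma_k(r_{m^*})>\sigma_*+t\}$ has probability at most $e^{-(n_0-1)t^2/2}$. On the rest of $G\cap\{\sigma_*\le s\}$ we have $\hat\sigma_k(\hat r)\le\hat\sigma_k(r_{m^*})\le s+t$. An error there makes $\hat r$ misleading for $\alpha=(s+t)^2/\eps^2$, and \eqref{eq:fixed} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:dyadic}]
Closed balls are single points or dyadic cubes intersected with $[0,1]^k$. Two balls that meet are therefore nested, so $\beta_k=1$. By martingale convergence applied to $c_k$ and $c_k^2$, almost every $\x$ with $\operatorname{Var}(c_k\mid\x_k=\x)<\alpha\eps^2$ lies in a dyadic cube of positive probability in which the residual has variance below $\alpha\eps^2$. By the law of large numbers, with probability tending to one this cube contains at least $n_0$ past students and has sample variance below $\alpha\eps^2$. The algorithm then stops at time $k$ at the latest.
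\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:point}]
All probabilities are conditional on $\x_k=\x$. Write $\hat\mu_m=\hat\mu_k(r_m)$ and $\hat\sigma_m=\hat\sigma_k(r_m)$, and let $\hat m$ be the selected index. In each estimate for a single $m$, we enlarge $G$ to $\{|B_k(r_m)|\ge n_0\}$ and condition on $|B_k(r_m)|$. The residuals in that neighborhood are then i.i.d.\ with mean $\mu_m$ and variance $\sigma_m^2$.

If $\hat m\notin\cM$, then either $\hat\sigma_{m^*}>\sigma_*+\gamma/2$, or $\hat\sigma_m<\sigma_m-\gamma/2$ for some $m\notin\cM$. These are at most $M$ events, so Fact~\ref{f:mp} gives
\[
P[\hat m\notin\cM,\ G]\le Me^{-(n_0-1)\gamma^2/8}.
\]

Let $U=\mathbf 1_G\max_{m\in\cM}|\hat\mu_m-\mu_m|$. Bounding the maximum of the squares by their sum gives $\E U^2\le\sum_{m\in\cM}\sigma_m^2/n_0$. Fact~\ref{f:hoeff} gives
\[
\E U^2\le\int_0^\infty\min\{1,2|\cM|e^{-2n_0u}\}\,du=\frac{1+\ln(2|\cM|)}{2n_0}.
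\]
Hence $\E U^2\le\tau^2$.

The event $F=G\cap\{\hat m\in\cM\}$ and the index $\hat m$ are independent of $c_k$, so $\E[(c_k-\mu_{\hat m})^2\mathbf 1_F]\le\rho^2$. Minkowski's inequality yields $\E[(c_k-\hat\mu_{\hat m})^2\mathbf 1_F]\le(\rho+\tau)^2$, and Markov's inequality proves \eqref{eq:point}.

If $\Delta=0$, then \eqref{eq:match} is at least one. Otherwise take $\gamma<\Delta$, so that $\cM=\{m^*\}$ and $\tau\le\sigma_*/\sqrt{n_0}$. The matching assumption gives $\rho=\sigma_*$. Letting $\gamma$ increase to $\Delta$ proves \eqref{eq:match}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound in (a).} Let $\theta=\alpha+1/(n_0+1)$ and $t=\theta^{1/3}$, which is eventually below $1/3$. Repeat the proof of Theorem~\ref{thm:main} with $\delta=t\eps$. From \eqref{eq:budget} we get
\[
|O_s|\le\left\lfloor\frac{\alpha N}{(1-2t)^2}\right\rfloor,\qquad |I_s|\ge N\Big(1-\frac{\alpha}{t^2}\Big)\ge N(1-t).
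\]
By \eqref{eq:phi} and Lemma~\ref{lem:phi}, $1+|O_s|\le N\varphi(\alpha)/(1-2t)^2$. The count \eqref{eq:count} and the union bound over $k$ therefore give
\[
W(\alpha,n_0)\le\frac{\Gamma\varphi(\alpha)}{(1-2t)^2(1-t)}=(1+o(1))\,\Gamma\varphi(\alpha).
\]

\emph{Lower bound in (a).} Write $\varphi=\varphi(\alpha)$ and $\kappa=1-4\Gamma\varphi$. Then $\kappa\to1$, and we may assume $\kappa\ge1/2$. Put $h=\eps/\kappa\le w_K$ and $\alpha'=\kappa^3\alpha$. Let $\nu$ attain $\varphi(\alpha')$ as in Lemma~\ref{lem:phi}, and put $j=\lfloor\alpha'\nu\rfloor+1$ and $N=\lceil\nu\rceil$. That lemma gives
\begin{equation}
\frac{\kappa^3\varphi}{1+1/n_0}\le\frac jN\le\varphi,\qquad j-1\le\alpha'N,\qquad \Gamma j\le\Gamma(\alpha n_0+2)\le3\Gamma\varphi n_0<n_0.
\label{eq:param}
\end{equation}

Take $Y$ from Lemma~\ref{lem:layout}. A \emph{block} consists of $N$ central students, of type $\y=\mathbf 0$, and $j$ satellite students of each type $\y\in Y$. Take any number $J\ge1$ of blocks. A student of type $\y$ in block $g$ has first $K-1$ scores
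\[
(\tfrac12,\dots,\tfrac12)+\eta\,(gH\mathbf e_1+\y),
\]
where $\mathbf e_1$ is the first coordinate vector. The last score is $0$ for central students and $h/w_K$ for satellites. Choose $H$ so large that, at every time and from any student in block $g$, all members of block $g'$ are strictly closer than all members of block $g''$ whenever $|g'-g|<|g''-g|$. Then choose $\eta>0$ sufficiently small. All scores lie in $[0,1]$. At each time the central students share one residual, and each satellite residual exceeds it by $h+O(\eta)$.

List these $n+1=J(N+\Gamma j)$ students in uniformly random order, which makes them exchangeable. Suppose that the current student is a satellite of type $\y\in Y_k$.

First, the algorithm stops by time $k$. By Lemma~\ref{lem:layout} and \eqref{eq:param}, the first candidate at time $k$ consists of the $N$ central students of the same block and the other $j-1$ students of type $\y$ in that block. Its sample variance is zero if $j=1$. Otherwise it is at most
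\[
\frac{(j-1)(h+O(\eta))^2}{N}\le\kappa\alpha\eps^2(1+O(\eta))\le\alpha\eps^2.
\]

Second, every candidate at every time before $K$ gives an error. A candidate inside the student's own block contains all $N$ central students, because they share a feature vector and the block has fewer than $n_0$ satellites. Any other candidate consists of $J'\ge1$ whole blocks, apart from the current student, and parts of at most two more. In either case the fraction of satellites is at most $3\Gamma j/N\le3\Gamma\varphi$. The error is thus at least
\[
h(1-3\Gamma\varphi)-O(\eta)=\eps\,\frac{1-3\Gamma\varphi}{1-4\Gamma\varphi}-O(\eta)>\eps.
\]

Hence the error probability is at least $\Gamma j/(N+\Gamma j)$, which is $(1-o(1))\Gamma\varphi$ by \eqref{eq:param}. Since $J$ is arbitrary, $n$ can be arbitrarily large.

\emph{Part (b).} Fix $0<p<\alpha/(1+(\Gamma-1)\alpha)$ and let $p_0=1-\Gamma p>0$. Then $p/(p_0+p)<\alpha$, so there is $h\in(\eps,w_K/2)$ with $h^2p/(p_0+p)<\alpha\eps^2$. Each student independently has type $\mathbf 0$ with probability $p_0$ and each type $\y\in Y$ with probability $p$. The first $K-1$ scores are $(\frac12,\dots,\frac12)+\eta\y$ for a small $\eta>0$. The last score is $1/2$ for type $\mathbf 0$. For the other types it is $1/2\pm h/w_K$ with an independent fair sign.

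Every neighborhood consists of all past students of some set of types. There are finitely many such sets and times, so all their sample means and variances converge almost surely as $n\to\infty$. Each limiting mean is within $O(\eta)$ of the residual of type $\mathbf 0$. If the current student has a type in $Y$, every candidate therefore eventually has error at least $h-O(\eta)>\eps$.

Suppose that this type is $\y\in Y_k$. By Lemma~\ref{lem:layout}, for large $n$ the first candidate at time $k$ consists of type $\y$ alone, and the second consists of types $\y$ and $\mathbf 0$. The sample variance of the second tends to $h^2p/(p_0+p)+O(\eta)<\alpha\eps^2$, so the algorithm stops by time $k$. Hence $\liminf_nP[|z-\hat z|\ge\eps]\ge\Gamma p$. Letting $p$ increase to its upper limit proves (b).

\emph{Part (c).} Rescaling the coordinates turns \eqref{eq:l1} into the $\ell_1$ distance. The $2k$ vectors $\pm\mathbf e_l$ have pairwise distance $2$, so $\beta_k\ge2k$ by Fact~\ref{f:aldaz}.

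For the exponential bound we use the Gilbert--Varshamov argument. Let $b=\lfloor k/8\rfloor\ge1$ and take $b$ disjoint sets of eight coordinates. Consider the unit vectors that have exactly one nonzero entry, equal to $\pm1/b$, in each set. They correspond to the words of length $b$ over $16$ symbols, and words at Hamming distance $u$ give vectors at distance $2u/b$. A Hamming ball of radius $b/2$ has at most $2^b15^{b/2}\le8^b$ words. Greedy selection thus yields at least $16^b/8^b=2^b$ words with pairwise Hamming distance above $b/2$. Fact~\ref{f:aldaz} gives $\beta_k\ge2^b$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{meier} Y. Meier, J. Xu, O. Atan, and M. van der Schaar, ``Predicting grades,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~4, pp.~959--972, 2016; arXiv:1508.03865.
\bibitem{saw} J. G. Saw, M. C. K. Yang, and T. C. Mo, ``Chebyshev inequality with estimated mean and variance,'' \emph{Amer. Statist.}, vol.~38, no.~2, pp.~130--132, 1984.
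\bibitem{vovk} V. Vovk, A. Gammerman, and G. Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{stone} C. J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol.~5, no.~4, pp.~595--620, 1977.
\bibitem{gyorfi} L. Gy\"orfi, V. G. Pestov, H. Walk, and R. Weiss, ``On $k$-nearest-neighbor regression in metric spaces,'' arXiv:2610.41896, 2026.
\bibitem{bals} A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran, ``An adaptive nearest neighbor rule for classification,'' arXiv:1905.12717, 2019.
\bibitem{denis} C. Denis, M. Hebiri, and A. Zaoui, ``Regression with reject option and application to kNN,'' arXiv:2006.16597, 2020.
\bibitem{ringel} L. Ringel, R. Cohen, D. Freedman, M. Elad, and Y. Romano, ``Early time classification with accumulated accuracy gap control,'' arXiv:2402.00857, 2024.
\bibitem{bai} T. Bai and Y. Jin, ``Conformal selective prediction with general risk control,'' arXiv:2603.24704, 2026.
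\bibitem{habib} A. B. Habib and I. F. Shihab, ``Selection-safe conformal early exit: Distribution-free coverage under adaptive depth,'' arXiv:2610.20773, 2026.
\bibitem{aldaz} J. M. Aldaz, ``Kissing numbers and the centered maximal operator,'' arXiv:1811.10478, 2018.
\bibitem{hp} P. A. Hagelstein and I. Parissis, ``Weighted Solyanik estimates for the Hardy--Littlewood maximal operator and embedding of $A_\infty$ into $A_p$,'' arXiv:1405.6631, 2014.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
\bibitem{mp} A. Maurer and M. Pontil, ``Empirical Bernstein bounds and sample variance penalization,'' in \emph{Proc. Conf. Learning Theory}, 2009.
\end{thebibliography}

\end{document}
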